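\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information Scaling in Large Networks with Limited Cooperation Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many successive relaying steps are needed to keep $n$ randomly placed and randomly matched source-destination (S-D) pairs up to date. We use the model of Buyukates, Soysal and Ulukus: protocol interference, independent exponential link delays that do not depend on packet size, and uncoded \textit{mega update packets} that several nodes may send jointly. Their hierarchical scheme has age exponent $\frac{4}{3H+7}$ with $H=3,7,15,\ldots$ steps. We prove that the optimal exponent with at most $H$ steps per update is $\frac{1}{2^H-1}$. More precisely, the smallest expected average age lies between $cx$ and $Cx\log(2x)$, where $x=n^{1/(2^H-1)}$ and the constants depend on neither $n$ nor $H$. The lower bound covers all causal schemes in the model, including centralized ones. Hence, bounded age is possible if and only if $H\geq\log_2\log n-O(1)$. If the number of steps is unrestricted but each relay needs a fixed processing time $\delta>0$, the optimal age is $\delta\log_2\log n+O(1)$. We also obtain the corresponding laws when the mean delay of a packet grows as a power $0\leq\beta<1$ of its size.
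\end{abstract}

\section{Introduction}

A monitor that tracks a remote process is only as useful as its latest measurement. Age of information, the time since that measurement was taken, quantifies this \cite{Kaul12}. When many sources share one wireless channel, a basic question is how fast their ages must grow with the number of nodes $n$.

For throughput, the corresponding question goes back to Gupta and Kumar \cite{Gupta00}. Hierarchical cooperation gives almost linear total throughput \cite{Ozgur07}, at a cost in delay that is examined in \cite{Ozgur10}. For age with a single source, logarithmic or constant scaling is obtained through contacts between users \cite{Ioannidis09}, multicast with early stopping \cite{Zhong17}, and age-aware gossip \cite{Mitra22}. Reference \cite{Zhang24} studies limits on the age of many S-D pairs when the nodes are mobile.

The works closest to ours are those of Buyukates, Soysal and Ulukus on static networks with $n$ S-D pairs. In \cite{BSU1}, the nodes of a cell pool their updates into a mega update packet and then send it together, which gives age $O(n^{1/4}\log n)$ in three steps. In \cite{BSU2} and its journal version \cite{BSU3}, the first and last steps are replaced recursively by smaller copies of the scheme. With $h$ levels of recursion, the reported age is $O(n^{1/(3\cdot 2^h+1)}\log n)$, and $O(\log n)$ in the limit $h\to\infty$. An update then passes through $H=2^{h+2}-1$ successive steps, so the exponent is $\frac{4}{3H+7}$.

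In this work, we treat the number of successive steps, which we call \emph{depth}, as the resource. At each step, a set of relays must receive an update, repack it, and agree on a common packet before the next step can begin. We ask for the smallest age that any scheme can achieve at a given depth. We are not aware of an earlier lower bound of this kind.

We show that the optimal exponent in this model is $\frac{1}{2^H-1}$, so it decays exponentially in the depth. Three steps already give the exponent $\frac17$, for which \cite{BSU2} uses seven, and seven steps give $\frac{1}{127}$. Our upper and lower bounds differ by a factor $O(1+2^{-H}\log n)$. For fixed $H$ this leaves a logarithmic gap, which we do not close. The bounds are uniform in $H$, however, and show that the least depth that gives bounded age is $\log_2\log n+O(1)$. The same analysis shows that a fixed processing time $\delta>0$ at each relay makes the optimal age $\delta\log_2\log n+O(1)$. These results do not rely on large packets being free. If a packet of $k$ updates has mean link delay proportional to $k^\beta$ with $0\leq\beta<1$, they hold with $2^H-1$ replaced by $\sum_{h<H}(2-\beta)^h$ and $\log_2$ replaced by $\log_{2-\beta}$. Throughout, link delays are exponential and relays do not code across updates.

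Our scheme takes mega update packets and joint transmissions from \cite{BSU1,BSU2}, and roughly squares the cell size at each step. Repeated squaring is a familiar device. It appears in parallel maximum finding \cite{Valiant75}, where the exponent $\frac{1}{2^H-1}$ also arises \cite{Haggkvist80}, and in gossip with direct addressing \cite{Haeupler14}. Beamforming also delivers a single message in $O(\log\log n)$ rounds \cite{Janson14,Schindelhauer19}. The lower bounds in those settings do not apply here. In our model any one update can reach its destination in one step, and the only obstacle is the competition of $n$ sources for the channel. Most of the paper is therefore devoted to the lower bound.

\section{System Model and Age Metric} \label{sec:model}

The positions of $n\geq2$ nodes are independent and uniform on the unit square, and $d(\cdot,\cdot)$ is the Euclidean distance. Node $u$ has destination $\pi(u)$. Here $\pi$ is a random permutation, independent of the positions, such that each $\pi(u)$ is uniform over the other $n-1$ nodes. A source observes its own process, so at time $t$ it holds its own updates with all timestamps in $[0,t]$. A packet is a finite set of updates, possibly padded with dummy updates.

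At any time, the active nodes are partitioned into \emph{groups}. All members of a group $G$ send the same packet $P_G$, and each member must hold every update in it. This is the MIMO-like transmission of \cite{BSU1,BSU2}, and a lone transmitter is a group of size one. Members of a group do not interfere with each other. Between groups we use the protocol model \cite{Gupta00} with guard constant $\gamma>0$, so that a member $i$ of $G$ can be heard in the region
\begin{align}
V_i=\{z: d(z,k)\geq(1+\gamma)d(z,i)\ \ \forall\text{ active }k\notin G\}.
\end{align}
For each $i\in G$ and each silent node $j\in V_i$, link $(i,j)$ delivers $P_G$ at rate $\lambda|P_G|^{-\beta}$, where $0\leq\beta<1$. Formally, receptions are obtained by thinning independent Poisson processes, one for each link, so link delays are independent exponentials. The model of \cite{BSU1,BSU2} is $\beta=0$.

We choose the time unit so that $\lambda=1$. Nodes may ignore receptions, so a faster network can imitate a slower one. Our results therefore also hold when $\lambda$ varies from link to link between two positive constants, as in \cite{BSU2}.

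Let $\ell_G$ be the number of nodes, active or silent, in $\bigcup_{i\in G}V_i$. If $i$ and $k$ belong to different groups, a point of $V_i\cap V_k$ would be at distance zero from both. Thus, each node can hear at most one group at a time, and
\begin{align}
\sum_G\ell_G\leq n. \label{eq:disjoint}
\end{align}

A \emph{scheme} is any causal, possibly randomized, rule for choosing groups and packets that makes finitely many changes in finite time. It may use the positions, the pairing and all past receptions. An update has depth $0$ at its source. When it is received from a group, its depth at the receiver is one plus its largest depth among the members of the group. A node that receives the same update several times keeps the smallest depth. A scheme has \emph{depth at most $H$} if no update is received at a depth above $H$. Without joint transmissions, depth is the usual hop count.

We also allow a \emph{processing delay} $\delta\geq0$: a node may send an update of another source only when time $\delta$ has passed since it first received that update. Processing does not occupy the channel.

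Let $\Delta_u(t)$ be $t$ minus the largest timestamp among the updates of $u$ that $\pi(u)$ has received by time $t$. The timestamp is taken as $0$ if there is no such update. The average age of a scheme is
\begin{align}
\Delta=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\frac1n\sum_uE[\Delta_u(t)]\,dt,
\end{align}
where the expectation includes the positions and the pairing. We write $\Delta^*_H$ for the infimum of $\Delta$ over schemes of depth at most $H$ when $\delta=0$. We write $\Delta^*(\delta)$ for the infimum over schemes of any depth with processing delay $\delta$.

Finally, we define
\begin{align}
\theta=2-\beta,\qquad S_H=\sum_{h=0}^{H-1}\theta^h,\qquad x_H=n^{1/S_H}.
\end{align}
For $\beta=0$ we have $S_H=2^H-1$. In general,
\begin{align}
\theta^{H-1}\leq S_H\leq\frac{\theta^H}{\theta-1}. \label{eq:SH}
\end{align}
Logarithms without a base are natural. The positive constants $c$, $C$, $C_1$, $C_2$ and $a^*$ depend only on $\gamma$ and $\beta$, and $C$ may change from line to line.

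\section{Age Analysis of a Single S-D Pair} \label{sec:single}

In our scheme all levels run concurrently, and no cell waits for another. There are thus no network-wide sessions. We instead trace an update backward in time through independent stages, as is done for multihop renewal updates in \cite{Kaswan23}.

Consider buffers $0,1,\ldots,K$. Buffer $0$ always holds the current update of a source, and the others start with timestamp $0$. Stage $h$ performs a sequence of non-overlapping transfers. A transfer that starts at time $s$ takes the content that buffer $h-1$ had at time $\max\{s-\delta,0\}$, and writes it into buffer $h$ when it ends.

\begin{lemma} \label{lem:chain}
Suppose that the transfer times of different stages are independent. Suppose also that every interval of length $b_h$ contains a whole transfer of stage $h$ with probability at least $\frac12$, given the past of that stage at the start of the interval. Then, at any time, the expected age of buffer $K$ is at most $K\delta+2\sum_{h=1}^Kb_h$.
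\end{lemma}

\begin{Proof}
Let $W_h(t)$ be the time since the start of the last transfer of stage $h$ completed by $t$, with $W_h(t)=t$ if there is none. If $W_h(t)>kb_h$, then none of the $k$ consecutive intervals of length $b_h$ that precede $t$ contains a whole transfer. This has probability at most $2^{-k}$, so $E[W_h(t)]\leq2b_h$.

Let $\Delta^{(h)}(t)$ be the age of buffer $h$, set to zero for $t<0$. Then $\Delta^{(0)}=0$ and
\begin{align}
\Delta^{(h)}(t)\leq W_h(t)+\delta+\Delta^{(h-1)}(t-W_h(t)-\delta).
\end{align}
The process $\Delta^{(h-1)}$ is independent of $W_h(t)$. Hence, stage $h$ increases $\sup_tE[\Delta^{(h)}(t)]$ by at most $2b_h+\delta$.
\end{Proof}

\section{Proposed Hierarchical Merging Scheme} \label{sec:scheme}

\subsection{Outline of the Scheme}

Take $\beta=0$, and suppose that the $M$ nodes of a cell share a mega update packet. When they send it together, each listener receives it at rate $M$. All nodes of a surrounding cell with $M'$ nodes then have it after a time of about $\frac1M\log M'$. If the $\frac{M'}{M}$ subcells take turns, the larger cell shares one mega update packet after a time of about $\frac{M'}{M^2}\log M'$, and only one unit of depth has been used.

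With time about $x$ per level, and ignoring logarithms, the cell sizes can thus be $x,x^3,x^7,\ldots,x^{2^H-1}$. The last cell is the whole network. Every node then has an update of every source, so no final relaying phase is needed. Table~\ref{table:exp} compares the resulting exponents with the earlier ones. The comparison is at equal depth, not at an equal number of cell sizes.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Depth $H$ & Exponent in \cite{BSU1,BSU2} & Optimal exponent\\ \hline
$3$ & $1/4$ & $1/7$\\ \hline
$7$ & $1/7$ & $1/127$\\ \hline
$15$ & $1/13$ & $1/32767$\\ \hline
$2^{h+2}-1$ & $4/(3H+7)$ & $1/(2^H-1)$\\ \hline
\end{tabular}
\end{center}
\caption{Exponent of $n$ in the average age for $\beta=0$.}
\label{table:exp}
\end{table}

\subsection{Detailed Description of the Scheme}

{\bf Cells:} Fix $H\geq1$. Let $x=x_H$, $q=8^{1/(\theta-1)}$ and $\bar M_h=x^{S_h}q^h$, with $S_0=0$. Put $M_0=1$. For $h\geq1$, let $M_h$ be the smallest of the numbers $n,n/4,n/16,\ldots$ that is at least $\min\{n,\bar M_h\}$. Let $K$ be the first index with $M_K=n$. Then $K\leq H$, since $\bar M_H\geq n$. For $1\leq h\leq K$ we have $M_h\leq4\bar M_h$ and $M_{h-1}\geq\bar M_{h-1}$. Using $S_h=1+\theta S_{h-1}\leq2^h$, we obtain
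\begin{align}
M_h/M_{h-1}^\theta&\leq4q^\theta8^{-h}x, \label{eq:ratio}\\
1+\log(1+M_h)&\leq C2^h\log(2x). \label{eq:logM}
\end{align}
The level-$0$ cells are the individual nodes. For $1\leq h\leq K$, the level-$h$ cells are the squares of area $M_h/n$ in the dyadic partition of the unit square. The \emph{subcells} of a level-$h$ cell are the level-$(h-1)$ cells inside it.

{\bf Channel access:} Let $R=\lceil1+\sqrt2(1+\gamma)\rceil$. At each level, color the cells by their row and column indices modulo $R$. Time is divided into identical frames of length $\frac1H$. In each frame, a separate fraction $2^{-h}R^{-2}$ is reserved for each color of level $h$, and a cell pauses outside its reserved time. Two cells of side $s$ with the same color are at distance at least $(R-1)s\geq(1+\gamma)\sqrt2s$. Hence, with one group per active cell, every silent node of the cell hears every member of that group.

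{\bf Merging:} Each cell maintains a \emph{common packet}, which is held by all its nodes and has at most one update from each of them. At level $0$, this is the current update of the node. At higher levels it is initially empty, and the nonempty subcells take turns in cyclic order.

In a turn that starts at time $s$, all nodes of the subcell send the common packet that the subcell had at time $\max\{s-\delta,0\}$. The packet is padded so that its size equals the number of nodes in the subcell. The turn ends when every other node of the cell has received it. Its updates then replace the older ones from the same sources in the common packet of the cell. Receptions outside the cell are ignored. A cell with only one nonempty subcell stays silent and uses the common packet of that subcell.

By induction, all nodes of a level-$h$ cell hold its common packet at depth at most $h$. Thus, the scheme has depth at most $H$, and it respects the processing delay.

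Fix a source $u$. Suppose that its level-$h$ cell has $N$ nodes, of which $N_Q$ lie in subcell $Q$. Measured in reserved time, a turn of $Q$ lasts for the maximum of $N-N_Q$ independent exponentials with rate $N_Q^{1-\beta}$. The mean length of a full cycle of turns is therefore at most
\begin{align}
\mu_h=(1+\log N)\sum_{Q:N_Q>0}N_Q^{\beta-1}.
\end{align}
The smallest cells may have bounded mean size, so we cannot replace the node counts by their means. The next lemma averages over their fluctuations.

\begin{lemma} \label{lem:cycle}
For $1\leq h\leq K$,
\begin{align}
E[\mu_h]\leq\sqrt6\,\big(1+\log(1+M_h)\big)\frac{M_h}{M_{h-1}^\theta}.
\end{align}
\end{lemma}

\begin{Proof}
Condition on the position of $u$. Then $N-1$ is binomial with mean at most $M_h$. Since $(1+\log y)^2$ is concave and increasing for $y\geq1$,
\begin{align}
E[(1+\log N)^2]\leq\big(1+\log(1+M_h)\big)^2. \label{eq:logN}
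\end{align}
For $h=1$, the sum in $\mu_1$ equals $N$, and $E[N^2]\leq1+3M_1+M_1^2\leq6M_1^2$. The claim follows from (\ref{eq:logN}) and the Cauchy--Schwarz inequality.

For $h\geq2$, the number $B$ of nodes other than $u$ in a subcell $Q$ is binomial with parameters $n-1$ and $p=M_{h-1}/n$. Therefore,
\begin{align}
E\left[\frac{\mathbf 1\{N_Q>0\}}{N_Q^2}\right]&\leq E\left[\frac{6}{(B+1)(B+2)}\right]\nonumber\\
&\leq\frac{6}{n(n+1)p^2}\leq\frac{6}{M_{h-1}^2}.
\end{align}
Jensen's inequality gives $E[\mathbf 1\{N_Q>0\}N_Q^{2\beta-2}]\leq6M_{h-1}^{2\beta-2}$. We apply the Cauchy--Schwarz inequality with (\ref{eq:logN}) to each of the $M_h/M_{h-1}$ subcells and add the results.
\end{Proof}

\begin{theorem} \label{thm:upper}
For all $n\geq2$, $H\geq1$ and $\delta\geq0$, the proposed scheme has depth at most $H$ and
\begin{align}
\Delta\leq H\delta+Cx_H\log(2x_H).
\end{align}
\end{theorem}

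\begin{Proof}
Condition on the positions. We apply Lemma~\ref{lem:chain} to the common packets of the cells that contain $u$, omitting silent cells. The transfers of stage $h$ are the turns of the subcell that contains $u$. Because of the padding, turn lengths do not depend on packet contents. Different levels use disjoint times, so the stages are independent.

By memorylessness, from any state, the expected reserved time until a new turn of this subcell has started and ended is at most $2\mu_h$. By Markov's inequality, reserved time $4\mu_h$ suffices with probability at least $\frac12$. Every interval of length $b_h=4R^22^h\mu_h+\frac1H$ contains this much reserved time. The level-$K$ common packet is held by all nodes, including $\pi(u)$. Averaging over the positions, we get for every $t$,
\begin{align}
E[\Delta_u(t)]&\leq H\delta+2+8R^2\sum_{h=1}^K2^hE[\mu_h]\nonumber\\
&\leq H\delta+2+Cx\log(2x)\sum_{h\geq1}2^{-h},
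\end{align}
where the last step uses Lemma~\ref{lem:cycle}, (\ref{eq:ratio}) and (\ref{eq:logM}). Since $x\geq1$, the term $2$ is absorbed into the constant.
\end{Proof}

\section{Lower Bound for All Schemes} \label{sec:lower}

\subsection{Outline of the Argument}

A general scheme need not use cells. It may gather many updates at a few nodes, favor a few sources, or steer each update toward its destination. We first show that, for most sources, both the groups that relay its updates at step $h$ and the number of sources sharing those transmissions are bounded by a threshold $m_h$. By (\ref{eq:disjoint}), this limits the listening time spent on the source at each step.

Counting copies is not enough, since one well-placed copy completes a delivery. We therefore track the density of the copies in every neighborhood of the destination, in the spirit of lower bounds for decentralized search \cite{Kleinberg00}. An exclusion-region argument as in \cite{Gupta00} shows that a step can multiply this density only by about the listening time it uses. Delivery requires the density to rise from about $\frac1n$ to $1$.

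\subsection{Detailed Proof}

We begin with the geometry. Fix a node $v$, and rank all nodes by their distance from $v$, with $v$ itself having rank $1$. For real $r\geq1$, let $D(r)$ be the set of nodes of rank at most $r$. A set of nodes is \emph{$\rho$-sparse} if it has at most $\rho r$ nodes in $D(r)$ for every $r\geq1$.

Let $\eta=\frac{\gamma}{4+2\gamma}<\frac12$. We call $v$ \emph{$a$-regular} if, for every node $i\neq v$, each of the two discs of radius $\eta\,d(i,v)$ centered at $i$ and at $v$ contains at least $\mathrm{rank}(i)/a$ nodes. Below, $a^*\geq2$ is a sufficiently large constant.

\begin{lemma} \label{lem:geo}
Let $a\geq a^*$. Node $v$ is $a$-regular with probability at least $1-\frac1a$. If it is, then for every $\rho$-sparse group $G$ and every $r\geq1$, there are at most $a\rho r\ell_G$ pairs of nodes $(i,j)$ with $i\in G$ and $j\in V_i\cap D(r)$.
\end{lemma}

\begin{Proof}
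Condition on the positions of $v$ and of the node $i$ of rank $k\geq2$. The $k-2$ nodes ranked between them are distributed as independent uniform points in the convex set $\Omega$ where the square meets the disc of radius $d(i,v)$ around $v$. Shrinking $\Omega$ by the factor $\eta/2$ about $i$, or about $v$, gives a subset of $\Omega$ inside the corresponding small disc. Thus, with $\kappa=\eta^2/4$, each small disc contains its center and at least a $\mathrm{Bin}(k-2,\kappa)$ number of further nodes.

The condition cannot fail for $k\leq a$. If $a\geq2/\kappa$, then $k/a-1\leq\kappa(k-2)/2$. By the Chernoff bound, the total failure probability is at most $2\sum_{k>a}e^{-\kappa(k-2)/8}$, which is at most $\frac1a$ for $a\geq a^*$.

For the second claim, we show that every such pair satisfies
\begin{align}
\mathrm{rank}(i)\leq a\max\{r,\ell_G\}. \label{eq:rank}
\end{align}
This is clear if $i=v$, so let $i\neq v$. If $d(i,j)<d(i,v)/2$, then $j$ lies outside the small disc around $v$, and $r\geq\mathrm{rank}(j)\geq\mathrm{rank}(i)/a$.

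Now let $d(i,j)\geq d(i,v)/2$. Since $j\in V_i$, every active node outside $G$ is at distance at least $\gamma\,d(i,j)$ from $i$. By the triangle inequality, $V_i$ contains the disc around $i$ of radius $\frac{\gamma}{2+\gamma}d(i,j)\geq\eta\,d(i,v)$. Hence $\ell_G\geq\mathrm{rank}(i)/a$, and (\ref{eq:rank}) holds.

By (\ref{eq:rank}) and sparsity, there are at most $\rho a\max\{r,\ell_G\}$ choices for $i$. There are at most $\min\{r,\ell_G\}$ choices for $j$.
\end{Proof}

Next, we define layers in a way that covers both of our problems. Fix a scheme, $t_0\geq0$, $T\geq1$ and $H\geq1$. An update is \emph{fresh} if its timestamp exceeds $t_0$. For $s\geq t_0$, the \emph{layer} $A_h(u,s)$ consists of $u$ and the following nodes.
\begin{itemize}
\item \emph{Depth layers:} the nodes that have received a fresh update of $u$ at depth at most $h$ by time $\min\{s,t_0+T\}$.
\item \emph{Time layers,} defined when $0<\delta\leq T$: the nodes that have received a fresh update of $u$ by time $\min\{s,t_0+h\delta\}$.
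\end{itemize}
In both cases, $A_0(u,s)=A_h(u,t_0)=\{u\}$, and the layers grow with $s$. With $I_h=(t_0,t_0+2^hT]$, they also have the following property.

\smallskip
\noindent{\bf (L)} \emph{A node enters $A_{h+1}(u,\cdot)$ only at a time $s\in I_h$, through a reception from a group $G\subseteq A_h(u,s-)$ whose packet contains an update of $u$.}
\smallskip

For depth layers, this follows from the definition of depth. For time layers, we have $s\leq t_0+(h+1)\delta\leq t_0+2^hT$, and every member of $G$ other than $u$ received the fresh update by time $s-\delta\leq t_0+h\delta$. The next two lemmas use only these properties.

For $a\geq a^*$, define $m_0=1$ and
\begin{align}
a_h=2^ha,\quad z_h=2^hTm_h^{1-\beta},\quad m_{h+1}=a_hz_hm_h. \label{eq:param}
\end{align}
We stop tracking a source once it exceeds one of the thresholds $m_h$. This affects only the analysis, not the scheme. Put $\sigma_0(u)=\infty$. Given the times $\sigma_h(\cdot)$, let
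\begin{align}
\tilde A_{h+1}(u,s)&=A_{h+1}\big(u,\min\{s,\sigma_h(u)\}\big),\\
L_{h+1}(j,s)&=\big|\{u:j\in\tilde A_{h+1}(u,s)\}\big|.
\end{align}
Let $\sigma_{h+1}(u)$ be the smaller of $\sigma_h(u)$ and the first time $s$ at which either $|\tilde A_{h+1}(u,s)|>m_{h+1}$, or some $j\in\tilde A_{h+1}(u,s)$ has $L_{h+1}(j,s)>m_{h+1}$. These are stopping times.

For a group $G$ that is active at time $s$, let $U_h(G,s)$ be the set of sources $u$ such that $s\leq\sigma_h(u)$, $G\subseteq A_h(u,s-)$, and $P_G$ contains an update of $u$. This set is determined by the past. If it is nonempty, then
\begin{align}
|G|\leq m_h,\qquad|U_h(G,s)|\leq m_h. \label{eq:sizes}
\end{align}
For $h=0$, this holds because $G=\{u\}$. For $h\geq1$, every $u\in U_h(G,s)$ has $A_h(u,s-)=\tilde A_h(u,s-)$, and this set has at most $m_h$ nodes. Moreover, any $i\in G$ has $L_h(i,s-)\leq m_h$, and $L_h(i,s-)$ counts every source in $U_h(G,s)$. This proves (\ref{eq:sizes}). Since $|U_h(G,s)|\leq|P_G|$, we also have
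\begin{align}
|U_h(G,s)|\,|P_G|^{-\beta}\leq m_h^{1-\beta}. \label{eq:share}
\end{align}

The \emph{listening time} spent on source $u$ at step $h$ is
\begin{align}
F_h(u)=\int_{I_h}\ \sum_{G:\,u\in U_h(G,s)}\ell_G|P_G|^{-\beta}\,ds. \label{eq:listen}
\end{align}
We call $u$ \emph{typical} if $\sigma_H(u)=\infty$ and $F_h(u)\leq a_hz_h$ for all $0\leq h<H$.

\begin{lemma} \label{lem:typical}
For $a\geq a^*$, the expected fraction of sources that are not typical is at most $\frac8a$.
\end{lemma}

\begin{Proof}
Fix $h$. By (\ref{eq:disjoint}) and (\ref{eq:share}), we have $\sum_uF_h(u)\leq nz_h$. Thus, at most $n/a_h$ sources have $F_h(u)>a_hz_h$.

Now fix a node $j$, and let $Z(s)=(L_{h+1}(j,s)-1)/m_h$, so that $Z(t_0)=0$. By (L), $Z$ changes only during $I_h$, and a reception from $G$ raises it by at most $|U_h(G,s)|/m_h\leq1$. Node $j$ hears at most one group and receives from it at rate at most $|G||P_G|^{-\beta}$. By (\ref{eq:sizes}) and (\ref{eq:share}), the product of this rate and the jump bound is at most $m_h^{1-\beta}$. Since $e^y-1\leq2y$ on $[0,1]$, the process $\exp(Z(s)-2m_h^{1-\beta}(s-t_0))$ is a supermartingale. The final value $Z$ therefore satisfies
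\begin{align}
E[Z]\leq z_h,\qquad E[e^Z]\leq e^{2z_h}.
\end{align}

Write $L_j=L_{h+1}(j,\infty)=1+m_hZ$. Since $m_h,z_h\geq1$,
\begin{align}
E[L_j]/m_{h+1}\leq2/a_h. \label{eq:mean}
\end{align}
If $L_j>m_{h+1}$, then $Z>a_hz_h-1\geq a_hz_h/2\geq z_h$. As $m_h\leq z_h^{1/(1-\beta)}$, this gives $L_j\leq2Z^{1+1/(1-\beta)}\leq Ce^{Z/2}$. Hence, for $a\geq a^*$,
\begin{align}
E[L_j\mathbf 1\{L_j>m_{h+1}\}]\leq Ce^{-a_hz_h/4}E[e^Z]\leq\frac{1}{a_h}. \label{eq:tail}
\end{align}

Note that $\sum_u|\tilde A_{h+1}(u,\infty)|=\sum_jL_j$. The number of sources with $\sigma_{h+1}(u)<\sigma_h(u)$ is thus at most
\begin{align}
\sum_j\frac{L_j}{m_{h+1}}+\sum_jL_j\mathbf 1\{L_j>m_{h+1}\}.
\end{align}
By (\ref{eq:mean}) and (\ref{eq:tail}), its mean is at most $3n/a_h$. The lemma follows from $\sum_h4/a_h\leq8/a$.
\end{Proof}

\begin{lemma} \label{lem:delivery}
For every scheme and either kind of layers,
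\begin{align}
\frac1n\sum_u\Pr\big[\pi(u)\in A_H(u,\infty)\big]\leq C_2\left(\frac{T}{x_H}\right)^{1/4}. \label{eq:delivery}
\end{align}
\end{lemma}

\begin{Proof}
Let $a\geq a^*$. Fix $u$, and take ranks with respect to $v=\pi(u)$. The rank of $u$ is uniform on $\{2,\ldots,n\}$. Together with Lemma~\ref{lem:geo}, this shows that, except with probability $\frac2a$, node $v$ is $a$-regular and $\mathrm{rank}(u)\geq n/a$. Condition on positions and a pairing with these two properties. Define
\begin{align}
\rho_0=\frac an,\qquad y_h=a\rho_ha_hz_h,\qquad\rho_{h+1}=3a_hy_h. \label{eq:rho}
\end{align}
Then $\{u\}$ is $\rho_0$-sparse, and $\rho_0\leq y_h$ for all $h$.

Let $Y_h(r)$ count the receptions by nodes of $D(r)$, at times $s\in I_h$, from $\rho_h$-sparse groups $G$ with $u\in U_h(G,s)$. We stop counting when the running value of the integral in (\ref{eq:listen}) exceeds $a_hz_h$. All these conditions are determined by the past. By Lemma~\ref{lem:geo}, such a group contributes at rate at most $a\rho_hr\ell_G|P_G|^{-\beta}$. The integrated rate $\Lambda$ of $Y_h(r)$ is therefore at most $y_hr$.

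For a counting process with bounded integrated rate $\Lambda$, the final count $Y$ satisfies $E[Y]=E[(Y-\Lambda)^2]=E[\Lambda]$; see \cite{Bremaud81}. Markov's inequality for the event $Y_h(r)\geq1$, and Chebyshev's inequality for $Y_h(r)-\Lambda$, give
\begin{align}
\Pr[Y_h(r)>a_hy_hr]\leq\min\left\{y_hr,\ \frac{4}{a_h^2y_hr}\right\}.
\end{align}
We sum over $r=1,2,4,\ldots$, using the first bound when $y_hr<1/a_h$ and the second otherwise. The two geometric sums total at most $10/a_h$. Hence, except with probability $\frac{20}{a}$,
\begin{align}
Y_h(r)\leq a_hy_hr\quad\text{for all }h<H,\ r=1,2,4,\ldots \label{eq:good}
\end{align}

Suppose that (\ref{eq:good}) holds and $u$ is typical. We claim that $A_h(u,\infty)$ is $\rho_h$-sparse for every $h\leq H$. Assume this for some $h<H$. By (L), every node of $A_{h+1}(u,\infty)$ other than $u$ entered through a reception from a $\rho_h$-sparse group. Since $u$ is typical, this reception is counted in $Y_h(r)$ whenever the node lies in $D(r)$. Rounding $r$ up to a power of two, we get
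\begin{align}
|A_{h+1}(u,\infty)\cap D(r)|\leq\rho_0r+2a_hy_hr\leq\rho_{h+1}r,
\end{align}
which proves the claim.

If $\rho_H<1$, a $\rho_H$-sparse set cannot contain $v$, since $D(1)=\{v\}$. In that case, by Lemma~\ref{lem:typical}, the left side of (\ref{eq:delivery}) is at most $(2+20+8)/a=30/a$.

It remains to choose $a$. By (\ref{eq:param}) and (\ref{eq:rho}),
\begin{align}
m_{h+1}=4^haTm_h^\theta,\qquad\frac{\rho_{h+1}}{\rho_h}=3\cdot2^ha^2\,\frac{m_{h+1}}{m_h}.
\end{align}
Multiplying these relations and using $\theta^{H-1-h}\geq1$ gives
\begin{align}
\rho_H\leq\frac an\prod_{h=0}^{H-1}\big(3\cdot8^ha^3T\big)^{\theta^{H-1-h}}\leq\left(\frac{C_1a^4T}{x_H}\right)^{S_H}.
\end{align}
The last step uses $\sum_{h<H}h\theta^{H-1-h}\leq S_H\sum_{h\geq0}h\theta^{-h}\leq CS_H$. Take $a=(x_H/(2C_1T))^{1/4}$. If $a\geq a^*$, then $\rho_H<1$ and (\ref{eq:delivery}) follows. Otherwise, the right side of (\ref{eq:delivery}) exceeds $1$ once $C_2$ is large enough.
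\end{Proof}

We can now state the main result.

\begin{theorem} \label{thm:main}
In the model of Section~\ref{sec:model}, for all $n\geq2$ and $H\geq1$,
\begin{align}
c\,x_H\leq\Delta_H^*\leq C\,x_H\log(2x_H).
\end{align}
In particular, for fixed $H$ the optimal age exponent is $1/S_H$, which equals $\frac{1}{2^H-1}$ when $\beta=0$. For $H=H(n)$, the optimal age stays bounded as $n\to\infty$ if and only if $H\geq\log_\theta\log n-O(1)$.
\end{theorem}

\begin{Proof}
The upper bound is Theorem~\ref{thm:upper} with $\delta=0$. For the lower bound, take a scheme of depth at most $H$, and let $T=x_H/(2C_2)^4$.

Suppose that $T\geq1$. For $t\geq T$, use depth layers with $t_0=t-T$. If $\Delta_u(t)<T$, then $\pi(u)\in A_H(u,\infty)$. By Lemma~\ref{lem:delivery}, this has probability at most $\frac12$ on average over $u$. Hence $\Delta\geq T/2$.

Suppose that $T<1$, and take $t_0=t-\frac12$. The first reception of a fresh update of $u$ must come from the group $\{u\}$. Each node hears at most one group, so receptions from groups of size one occur at total rate at most $n$. The expected number of sources with $\Delta_u(t)<\frac12$ is therefore at most $n/2$. Hence $\Delta\geq\frac14\geq T/4$.

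Finally, $x_H$ is bounded if and only if $\log n=O(S_H)$. By (\ref{eq:SH}), this is the stated condition on $H$.
\end{Proof}

The lower bound allows a scheme to exploit the pairing, whereas the proposed scheme ignores it and updates every node about every source. Thus, at every fixed depth, serving $n$ random pairs and serving all $n(n-1)$ ordered pairs have the same optimal age exponent.

\section{Note on Processing Delays} \label{sec:delay}

So far, depth has been a constraint. With a processing delay it becomes a cost, and a scheme may mix short and long routes in any way. Lemma~\ref{lem:delivery} shows that early deliveries are so rare that such mixing saves at most an additive constant over the proposed scheme.

\begin{theorem} \label{thm:delay}
In the model of Section~\ref{sec:model}, for every fixed $\delta>0$,
\begin{align}
\Delta^*(\delta)=\delta\log_\theta\log n+O(1),
\end{align}
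where the $O(1)$ term is bounded in terms of $\gamma$, $\beta$ and $\delta$. For $\beta=0$, the leading term is $\delta\log_2\log n$.
\end{theorem}

\begin{Proof}
Let $n\geq3$ and $J=\lfloor\log_\theta\log n\rfloor$. For $H=J+2$, (\ref{eq:SH}) gives $S_H\geq\log n$, so $x_H\leq e$. Theorem~\ref{thm:upper} then yields $\Delta^*(\delta)\leq(J+2)\delta+C$.

Conversely, take any scheme, $T=\max\{1,\delta\}$ and $t\geq J\delta$. For each $1\leq H\leq J$, use time layers with $t_0=t-H\delta$. If $\Delta_u(t)<H\delta$, then $\pi(u)\in A_H(u,\infty)$. By Lemma~\ref{lem:delivery},
\begin{align}
\frac1n\sum_uE[\Delta_u(t)]&\geq\delta\sum_{H=1}^J\frac1n\sum_u\Pr[\Delta_u(t)\geq H\delta]\nonumber\\
&\geq\delta J-\delta C_2T^{1/4}\sum_{H=1}^Jx_H^{-1/4}.
\end{align}
By (\ref{eq:SH}), $x_H\geq\exp\big((\theta-1)\theta^{J-H}\big)$. The last sum is therefore at most $\sum_{k\geq0}\exp\big(-(\theta-1)\theta^k/4\big)$, which is finite and does not depend on $n$.
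\end{Proof}

\begin{thebibliography}{99}

\bibitem{Kaul12}
S.~K. Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In {\em IEEE Infocom}, 2012.

\bibitem{Gupta00}
P.~Gupta and P.~R. Kumar. The capacity of wireless networks. {\em IEEE Transactions on Information Theory}, 46(2):388--404, 2000.

\bibitem{Ozgur07}
A.~Ozgur, O.~Leveque, and D.~N.~C. Tse. Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks. {\em IEEE Transactions on Information Theory}, 53(10):3549--3572, 2007.

\bibitem{Ozgur10}
A.~Ozgur and O.~Leveque. Throughput-delay trade-off for hierarchical cooperation in ad hoc wireless networks. {\em IEEE Transactions on Information Theory}, 56(3):1369--1377, 2010.

\bibitem{Ioannidis09}
S.~Ioannidis, A.~Chaintreau, and L.~Massoulie. Optimal and scalable distribution of content updates over a mobile social network. In {\em IEEE Infocom}, 2009.

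\bibitem{Zhong17}
J.~Zhong, E.~Soljanin, and R.~D. Yates. Status updates through multicast networks. In {\em Allerton Conference}, 2017.

\bibitem{Mitra22}
P.~Mitra and S.~Ulukus. ASUMAN: Age sense updating multiple access in networks. 2022. arXiv:2207.07094.

\bibitem{Zhang24}
M.~Zhang, H.~H. Yang, A.~Arafa, and H.~V. Poor. Age of information in mobile networks: Fundamental limits and tradeoffs. In {\em ACM MobiHoc}, 2024.

\bibitem{BSU1}
B.~Buyukates, A.~Soysal, and S.~Ulukus. Age of information scaling in large networks. In {\em IEEE ICC}, 2019. arXiv:1811.05961.

\bibitem{BSU2}
B.~Buyukates, A.~Soysal, and S.~Ulukus. Age of information scaling in large networks with hierarchical cooperation. In {\em IEEE Globecom}, 2019. arXiv:1905.02178.

\bibitem{BSU3}
B.~Buyukates, A.~Soysal, and S.~Ulukus. Scaling laws for age of information in wireless networks. {\em IEEE Transactions on Wireless Communications}, 2021. doi:10.1109/TWC.2020.3042169.

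\bibitem{Valiant75}
L.~G. Valiant. Parallelism in comparison problems. {\em SIAM Journal on Computing}, 4(3):348--355, 1975.

\bibitem{Haggkvist80}
R.~H\"aggkvist and P.~Hell. Graphs and parallel comparison algorithms. {\em Congressus Numerantium}, 29:497--509, 1980.

\bibitem{Haeupler14}
B.~Haeupler and D.~Malkhi. Optimal gossip with direct addressing. In {\em ACM PODC}, 2014. arXiv:1402.2701.

\bibitem{Janson14}
T.~Janson and C.~Schindelhauer. Ad-hoc network unicast in time $O(\log\log n)$ using beamforming. 2014. arXiv:1405.0417.

\bibitem{Schindelhauer19}
C.~Schindelhauer, A.~Oak, and T.~Janson. Collaborative broadcast in $O(\log\log n)$ rounds. 2019. arXiv:1906.05153.

\bibitem{Kaswan23}
P.~Kaswan and S.~Ulukus. Timely tracking of a remote dynamic source via multi-hop renewal updates. 2023. arXiv:2304.01989.

\bibitem{Kleinberg00}
J.~Kleinberg. The small-world phenomenon: An algorithmic perspective. In {\em ACM STOC}, 2000.

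\bibitem{Bremaud81}
P.~Br\'emaud. {\em Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\end{thebibliography}

\end{document}
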